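# The Minimax Complexity of Federated Zeroth-Order Optimization with Fresh Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedZO algorithm of Fang et al. trains a model on $N$ devices with a gradient estimator that crosses $b_1$ data samples with $b_2$ fresh random directions. Its published rate improves with the product $b_1b_2$. We show that this guarantee fails on non-i.i.d. data, and we determine what any algorithm built on the estimator can achieve. In high dimension, the number of random directions needed to find an $\epsilon$-stationary point is of order

$$\frac{dL\Delta}{\epsilon^2}\left(1+\frac{\sigma_g^2}{b_1\epsilon^2}+\min\left\{\frac{\sigma_h^2}{\epsilon^2},\,N^{2/3}\right\}\right),$$

where $\sigma_g$ measures sampling noise and $\sigma_h$ measures heterogeneity. The lower bound allows arbitrary randomized updates, unlimited memory and free communication, under full or partial participation. A gradient-tracking method matches it up to a constant. In particular, when sampling noise is negligible, $N$ heterogeneous devices give a speedup of order only $N^{1/3}$, whereas $N$ identical devices give a speedup of order $N$.

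## I. Introduction

Federated learning lets many edge devices train one model while keeping their data local. In black-box attacks and hyperparameter tuning, a device can evaluate its loss but cannot differentiate it. For such tasks, Fang et al. [1] proposed FedZO. In each of $T$ rounds, $M$ of the $N$ devices take $H$ local steps along a finite-difference gradient estimate. Each estimate uses $b_1$ samples and $b_2$ newly drawn directions in $\mathbb R^d$.

The rate stated in [1] for the squared gradient norm is $\mathcal O(\sqrt{d/(MHTb_1b_2)})$. It treats samples and directions as interchangeable, and it is independent of the dimension when $b_1=d$ and $b_2=1$. However, additional samples do not remove the error caused by looking along only a few directions. On non-i.i.d. data this error persists at a stationary point, because the local gradients do not vanish there.

A better algorithm could learn the local gradients and subtract them, so a counterexample to FedZO does not settle what the estimator can do. This motivates a lower bound against all algorithms that use it. The difficulty is that heterogeneity is not noise. Each local loss is fixed, and a device learns more about it with every query.

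### A. Main Contributions

- We give a quadratic counterexample to Theorem 1 of [1] and identify the step at which its proof fails.
- We prove the lower bound in the abstract for every algorithm that accesses the losses through this estimator. The main new part is the term $\min\{\sigma_h^2/\epsilon^2,N^{2/3}\}$, which does not decrease with $b_1$.
- We match the bound up to an absolute constant. This determines the largest useful sample batch and the accuracies at which the rate stated in [1] can be recovered.

### B. Related Works

Random-direction methods were analyzed in [2], [3], and Duchi et al. [4] gave the optimal two-point rates for convex problems. That a shared direction prevents a sample batch from averaging out directional variance is known; see, e.g., [5]. This is a statement about one estimator and does not bound algorithms with memory.

Our hard instance follows the principle of Carmon et al. [6] and Arjevani et al. [7], in which hidden random vectors must be discovered in order. For zeroth-order access to a single objective, Xia and Yuan [8] recently proved an $\Omega(d\epsilon^{-4})$ bound, together with bounds for exact values; see also [9]. Chains of length $\epsilon^{-2}$ are also now known to exist in low dimension [10]. The first two terms of our bound are of this known type. These results concern a single objective and do not yield the heterogeneity term.

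The matching algorithm uses the sketched gradient tracking of SEGA [11] and the control variates of DIANA [12]. For compressors with variance parameter $\omega$, DIANA needs $\mathcal O((1+(1+\omega)\sqrt{\omega/N})\epsilon^{-2})$ iterations on non-convex problems, and MARINA improves this to $\mathcal O((1+\omega/\sqrt N)\epsilon^{-2})$; see [13]. The exponent $2/3$ also appears in non-convex SVRG [14], and SPIDER [15] improves it to $1/2$. Our upper bound adapts the DIANA analysis. Our lower bound shows that the corresponding improvement is impossible with fresh directions.

### C. Organization

Section II gives the model and the counterexample. Section III states the lower bound, Section IV gives the matching algorithm, and Section V concludes. All proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector, $\operatorname{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

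## II. Federated Optimization with Fresh Directions

### A. Problem Formulation

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, where $f_i(x)=\mathbb E_\xi F_i(x,\xi)$. Starting from $x^0$, we seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

**Assumption 1.** $f(x^0)-\inf f\le\Delta$.

**Assumption 2.** Every $F_i(\cdot,\xi)$ is $L$-smooth.

**Assumption 3.** $\nabla F_i(x,\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_g^2$, for all $x$ and $i$.

**Assumption 4.** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_h$ for all $x$ and $i$.

These imply the assumptions of [1] for every value of the growth constants $c_g\ge1$ and $c_h>0$ used there.

### B. Preliminaries on the Mini-Batch Estimator

In a *call* by device $i$, a base point $x$ and a radius $\mu$ are chosen first. Samples $\xi_1,\dots,\xi_{b_1}$ and uniform unit vectors $v_1,\dots,v_{b_2}$ are then drawn independently. The call returns the directions and the quotients

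$$D_{m,n}=\frac{F_i(x+\mu v_n,\xi_m)-F_i(x,\xi_m)}{\mu}.\tag{1}$$

Write $\bar D_n=\frac1{b_1}\sum_mD_{m,n}$. The estimator of FedZO is $\frac d{b_2}\sum_n\bar D_nv_n$.

The proof of Lemma 3 in [1] treats the $b_1b_2$ vectors $D_{m,n}v_n$ as independent. Two of them that share a direction or a sample are in general dependent, and this affects the conclusion.

**Proposition 1.** *Let $N$ be even, let $e$ be a unit vector, and let $F_i(x,\xi)=\frac12\|x\|^2+(-1)^i\langle e,x\rangle$. Run FedZO with $M=N$, $H=1$ and learning rate $\eta$. Put $\phi=\eta(d-1)/(2Nb_2)$. If $\|x^0\|^2\ge\phi$, then $\mathbb E\|\nabla f(x^t)\|^2\ge\phi$ for all $t$, $b_1$ and $\mu$.*

*Proof.* See Appendix A.

Here $L=\sigma_h=c_g=1$ and $\sigma_g=0$. For $b_1=d$ and $b_2=1$, the upper bound of [1, Theorem 1] tends to $144\eta/N$ as $T\to\infty$ and $\mu\to0$. Proposition 1 contradicts it for every $d\ge290$, and the discrepancy grows linearly in $d$.

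### C. Fresh-Direction Algorithms

A *fresh-direction algorithm* runs for $T$ rounds. In each round, an independent uniform subset of $M$ devices is active for $H$ steps. In each step, the active devices simultaneously make one call each, with radius

$$0<\mu\le \frac{4\epsilon}{L\sqrt d}.\tag{2}$$

Base points, radii and the output may be arbitrary randomized functions of all earlier answers of all devices.

The guarantee in [1, Theorem 1] contains the term $dL^2\mu^2/12$, so it requires (2) as well. The class includes FedZO and its variants with momentum, adaptive learning rates, control variates or noisy aggregation.

## III. Lower Bound

Define

$$K=\frac{L\Delta}{\epsilon^2},\qquad B=1+\frac{\sigma_g^2}{b_1\epsilon^2}+\min\left\{\frac{\sigma_h^2}{\epsilon^2},N^{2/3}\right\},\qquad \Lambda=\ln(dK)+\left|\ln\frac{\sigma_g^2}{b_1\epsilon^2}\right|.$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose $N\ge2$, $\sigma_g>0$, $K\ge CN^{1/3}$ and $d\ge CN\Lambda^5$. Suppose also that either $M=N$ and $b_2\le cd$, or $Hb_2\le cd/\Lambda$. For every fresh-direction algorithm with*

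$$T\le cK\left(\frac1H+\frac{dB}{MHb_2}\right),\tag{3}$$

*there is a problem satisfying Assumptions 1–4 on which, with probability at least $1/2$, all base points and the output satisfy $\|\nabla f\|>2\epsilon$.*

*Proof.* See Appendix B.

**Remark 1.** The exponent arises as follows. The hard objective has about $K$ stages, each hiding a gradient of norm about $\epsilon$. We add fixed random vectors of norm about $a\epsilon$, called masks, to the local gradients. The masks cancel in the average.

Along fresh directions, a mask behaves like independent noise until its device has used $\Omega(d)$ directions. Until then, a stage costs each device about $da^2/N$ directions. Smoothness allows the masks to be replaced every $a$ stages. They are replaced before they are learned if $a\cdot da^2/N\lesssim d$, that is, if $a\lesssim N^{1/3}$.

## IV. A Matching Algorithm

Let $C_*$ be a large absolute constant, and set

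$$\omega=\frac d{Hb_2},\quad P=\left\lceil\frac{C_*\omega B}{M}\right\rceil,\quad Q=\lceil C_*K\rceil,\quad\eta=\frac1{70L},\quad\mu=\frac{\epsilon}{2L\sqrt d}.$$

Let $\alpha=1/(1+4\omega)$ if $\sigma_h^2\ge N^{2/3}\epsilon^2$, and let $\alpha=0$ otherwise.

**Algorithm 1.** Device $i$ stores a vector $g_i$, initially zero, and the server stores their average $\bar g$. Run $2Q$ epochs of $P$ rounds. The model $x$ is fixed within an epoch.

1. In each round, every active device makes $H$ calls at $x$. It computes the average $r_i$, over these calls, of
$$\frac d{b_2}\sum_{n}\big(\bar D_n-\langle v_n,g_i\rangle\big)v_n.$$
2. The server records $\hat g=\bar g+\frac1M\sum_{i\text{ active}}r_i$. Active devices then set $g_i\leftarrow g_i+\alpha r_i$, and the server updates $\bar g$.
3. During the first $Q$ epochs, $x$ stays at $x^0$. After each later epoch, the server subtracts from $x$ the average of that epoch's $P$ estimates, multiplied by $\eta$.

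The output is the model used in a uniformly chosen one of the last $Q$ epochs.

**Theorem 2.** *Suppose Assumptions 1–4 hold, $b_2\le d$, and $K\ge N^{1/3}\ln(\mathrm e+\sigma_h^2/(L\Delta))$. Suppose also that $M=N$ or $Hb_2\le d$. Then Algorithm 1 attains $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ within $CK(1+dB/(MHb_2))$ rounds.*

*Proof.* See Appendix C.

**Corollary 1.** *Suppose the hypotheses of both theorems hold, and that $H=1$ or $MHb_2\le dB$. The minimax number of rounds for fresh-direction algorithms is*

$$T^*=\Theta\left(K+\frac{KdB}{MHb_2}\right).$$

**Remark 2.** Samples stop helping once $b_1$ exceeds a constant multiple of $\sigma_g^2/(\epsilon^2+\min\{\sigma_h^2,N^{2/3}\epsilon^2\})$. To compare with [1], take $L=\Delta=\sigma_g=\sigma_h=1$ and $MHb_2\le dB$. Then

$$T^*\asymp\frac{d}{MHb_1b_2\epsilon^4}\Big(1+b_1\min\{1,N^{2/3}\epsilon^2\}\Big).$$

The first factor is the round count stated in [1]. Some fresh-direction algorithm attains it if and only if $b_1=\mathcal O(1)$ or $\epsilon^2=\mathcal O(1/(b_1N^{2/3}))$.

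**Remark 3.** Let $M=N$, $H=1$ and $\sigma_g^2\le b_1\epsilon^2$. Then

$$T^*\asymp K\Big(1+\frac{d}{b_2N}\Big)\ \text{ if }\sigma_h\le\epsilon,\qquad T^*\asymp K\Big(1+\frac{d}{b_2N^{1/3}}\Big)\ \text{ if }\sigma_h\ge N^{1/3}\epsilon.$$

Thus heterogeneity reduces the speedup from $N$ to $N^{1/3}$, even though communication is free and every device is always active.

**Remark 4.** Theorem 1 does not cover methods that choose or reuse directions, or that use absolute function values. This restriction matters. With exact directional derivatives, applying one random projection at two consecutive models gives an unbiased compression of the gradient difference. MARINA [13] then obtains a speedup of $\sqrt N$.

## V. Conclusion

We determined the number of directions that federated optimization needs when it relies on the FedZO estimator. Sample batches reduce only the sampling noise. Heterogeneity has a separate cost, which memory can reduce to a factor $N^{2/3}$ and no further. Our lower bound leaves open the regime $d\ll N$, radii larger than (2), and the case of exactly zero sampling noise.

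## Appendix

We first prove the main statements from five lemmas. The lemmas are proved in Appendix D.

### A. Proof of Proposition 1

The estimator of device $i$ equals $\frac d{b_2}\sum_n(\langle v_n,\nabla f_i(x)\rangle+\mu/2)v_n$. It is unbiased, with variance at least $(d-1)\|\nabla f_i(x)\|^2/b_2$. Since $\frac1N\sum_i\|\nabla f_i(x)\|^2=\|x\|^2+1$,

$$\mathbb E\|x^{t+1}\|^2\ge(1-\eta)^2\,\mathbb E\|x^t\|^2+2\eta\phi .$$

The claim follows by induction, because $(1-\eta)^2+2\eta\ge1$ and $\nabla f(x)=x$. ∎

### B. Proof of Theorem 1

Take $x^0=0$. We construct a random instance in normalized units and then rescale it.

**1) Ingredients.** Let $S=2^J$, and let $a\le S$ be a power of two. The stages are $0,\dots,S-1$, and stage $s$ belongs to block $j(s)=\lfloor s/a\rfloor$. Write $x=(p,y_1,\dots,y_J)$ with $y_\ell\in\mathbb R^{d_0}$ and $p\in\mathbb R^{d_1}$, where $d_0=\lfloor d/(2J)\rfloor$ and $d_1=d-Jd_0\ge d/2$.

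Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$, equals $e^{-1/(2-t)}$ for $t\in[3/2,2)$, and vanishes on $[2,\infty)$. Put $\rho(w)=\sqrt{1+\|w\|^2}$ and $\psi(p)=\chi(\|p\|)p$. Let $C_\psi\ge1$ be an absolute bound on $\|D\psi\|$, and set

$$\delta=\frac1{8C_\psi},\qquad\kappa=\frac{\delta^2}{32\sup\Theta'},\qquad\lambda=\frac\kappa{12},\qquad\epsilon_0=\frac\lambda4 .$$

Group the devices into pairs, leaving one unpaired if $N$ is odd. Draw independently:

- keys $k_1,\dots,k_{S-1}$, uniform on the unit sphere of $\mathbb R^{d_0}$;
- a vector $u_s\sim\mathcal N(0,I/d_1)$ in $\mathbb R^{d_1}$ for each stage;
- a center $\zeta_j$ for each block, uniform on the sphere of radius $20a$ in $\mathbb R^{d_1}$;
- a mask $h_{j,\mathsf p}\sim\mathcal N(0,a^2I/d_1)$ for each block $j$ and pair $\mathsf p$.

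Call the instance *regular* if all $\|u_s\|\in[1/2,2]$, all $\|h_{j,\mathsf p}\|\le2a$, and distinct centers are at least $20a$ apart.

**2) The objective.** For $s\ge1$, let $2^{\ell(s)-1}$ be the largest power of two dividing $s$. Define

$$z_s=\langle k_s,y_{\ell(s)}\rangle-\tfrac12\rho(y_{\ell(s)}),\qquad q_s=\langle u_s,\psi(p-\zeta_{j(s)})\rangle,$$

$$G_s=\rho(p-\zeta_{j(s)})-\delta q_s-\kappa\,\Theta(16q_s/\delta-1)(1+\tanh z_{s+1}).\tag{4}$$

The functions $q_s$ and $G_s$ are also defined for $s=0$. The last term of (4) is omitted for $s=S-1$.

We combine the $G_s$ along the binary tree of dyadic intervals. For $\ell\ge1$ put

$$W_\ell=(3/2)^\ell,\quad\theta_\ell(z)=\Theta\Big(\frac{z-1}{W_\ell}\Big),\quad R_\ell(z)=\int_0^z\Theta(t)\Theta(W_\ell+2-t)\,dt,$$

$$o_\ell=2+40a\,\mathbf 1\{2^\ell>a\},\quad V_\ell=U_{\ell-1}+o_\ell,\quad U_\ell=U_{\ell-1}+V_\ell+W_\ell+2,$$

with $U_0=0$. Set $\Psi_{\{s\}}=G_s$. Suppose a dyadic interval $I$ of length $2^\ell$ has halves $I_0,I_1$, and $I_1$ starts at $s$. Then $\ell(s)=\ell$. We call $I$ *node $s$* and set

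$$\Psi_I=(1-\theta_\ell(z_s))\Psi_{I_0}+\theta_\ell(z_s)(\Psi_{I_1}-V_\ell)-R_\ell(z_s).\tag{5}$$

Finally, define

$$\hat f=\Psi_{\{0,\dots,S-1\}}+\lambda\sum_{\ell=1}^J\rho(y_\ell),\qquad \hat f_i=\hat f\pm\sum_j\chi\Big(\frac{\|p-\zeta_j\|}{3a}\Big)\langle h_{j,\mathsf p},p-\zeta_j\rangle .$$

The two members of pair $\mathsf p$ take opposite signs, and an unpaired device has $\hat f_i=\hat f$. Hence the $\hat f_i$ average to $\hat f$.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, for every regular instance, each $\hat f_i$ is $C_0$-smooth, $\hat f(0)-\inf\hat f\le C_0S$, and $\|\nabla\hat f_i-\nabla\hat f\|\le C_0a$. Moreover, $\|\nabla\hat f\|>\epsilon_0$ wherever $z_{S-1}\le0$.*

**3) Scaling.** Put $\gamma=2\epsilon/\epsilon_0$ and

$$F_i(x,\xi)=\frac{C_0\gamma^2}{L}\hat f_i\Big(\frac{Lx}{C_0\gamma}\Big)+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma_g^2I/d).$$

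Let $S$ be the largest power of two with $C_0^2\gamma^2S\le L\Delta$, so that $S\asymp K$. Let $a$ be the largest power of two not exceeding $\min\{N^{1/3},\sigma_h/(C_0\gamma)\}$. If this minimum is below $1$, take $a=1$ and omit the masks. The hypothesis on $K$ gives $S\ge4a$. By Lemma 1, every regular instance satisfies Assumptions 1–4.

We now work in normalized units. By (2), the radii satisfy $\mu\le d^{-1/2}$. The mean sample of a call is $\bar\xi\sim\mathcal N(0,\sigma^2I/d)$, where $\sigma=\sigma_g/(\gamma\sqrt{b_1})$. The deviations $\xi_m-\bar\xi$ are independent of $\bar\xi$ and of the instance. We treat them as part of the algorithm's random seed, so only the averages $\bar D_n$ carry information.

By (3), the numbers of steps, stages and evaluation points are at most $e^{C\Lambda}$. Also $J\le C\Lambda$, so $d_0/\Lambda$ exceeds any prescribed constant.

**4) An idealized run.** Define $\hat f_i^{[s]}$ by three changes to $\hat f_i$. Set $\theta$ and $R$ to zero at all nodes $s'>s$, delete the last term of $G_s$, and delete the masks of blocks after $j(s)$.

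A leaf $s'>s$ lies in the right half of node $s'$, so it now has weight zero. Therefore $\hat f_i^{[s]}$ involves no key or vector $u$ with index above $s$, and no center or mask of a later block. It equals $\hat f_i$ at every point where

$$z_{s'}\le0\ \ (s'>s),\qquad\|p-\zeta_j\|\ge6a\ \ (j>j(s)),\qquad q_s\le\delta/16.\tag{6}$$

The idealized run keeps a counter $s$, initially $0$. In each step, the base points are chosen and the directions are drawn. If some evaluation point has $q_s>\delta/16$, stage $s$ is *completed* and the counter increases by one. The calls are then answered using $\hat f_i^{[s]}$ for the current counter. The run stops if the counter reaches $S-1$.

**Lemma 2.** *With probability at least $0.9$, the instance is regular, the true and idealized runs coincide until the latter stops, and the following holds. If the counter never reaches $S-1$, then $z_{S-1}\le0$ at all base points and at the output.*

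**5) Information in one stage.** Fix a completed stage $s$. Index by $t$ the averaged quotients answered from the start of its block until just before its completion. Apart from terms that involve neither $u_s$, nor this block's masks, nor the sampling noise, quotient $t$ equals

$$\langle A_t,\sqrt{d_1}\,u_s\rangle\pm\langle\phi_t,h_{j(s),\mathsf p}\rangle+\langle v_t,\bar\xi\rangle.\tag{7}$$

Here $A_t$ and $\phi_t$ are the coefficient vectors of the call in question. The middle term is absent for a device without a mask.

Let $A$ have rows $A_t$. Let $\Sigma$ be the covariance matrix of the sum of the last two terms in (7), computed with all coefficient vectors fixed at their realized values. It is almost surely nonsingular. Define

$$\mathcal I_s=\operatorname{tr}\big(I-(I+A^\top\Sigma^{-1}A)^{-1}\big).$$

This measures the number of dimensions of $u_s$ that have been learned. Let $\nu_s$ be the number of directions, over all devices, answered with counter $s$.

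**Lemma 3.** *There is an absolute $c_1>0$ such that, with probability at least $0.9$, every completed stage has $\mathcal I_s\ge c_1d$.*

**Lemma 4.** *There is an absolute $c_3>0$ such that, with probability at least $0.9$, every completed stage satisfies*

$$\mathcal I_s\le C\nu_s/(1+\sigma^2).\tag{8}$$

*On the same event, if masks are present and the block of $s$ contains at most $c_3Nd$ directions, then*

$$\mathcal I_s\le C\nu_s/a^2+c_1d/2.\tag{9}$$

**6) Conclusion.** The events of Lemmas 2–4 hold together with probability at least $0.7$. Suppose they hold and the counter reaches $S-1$.

The counter increases at most once per step, so $HT\ge S-1$. Lemma 3 and (8) give $MHTb_2\ge cSd(1+\sigma^2)$.

If masks are present, consider any of the first $S/a-1$ blocks. Either it contains more than $c_3Nd$ directions, or (9) shows that each of its $a$ stages contains at least $cda^2$. Since $a^3\le N$, the block contains at least $cda^3$ directions in both cases. Hence $MHTb_2\ge cSda^2$. If masks are absent, then $a=1$ and this already follows from (8).

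Since $S\asymp K$ and $1+\sigma^2+a^2\asymp B$, these bounds contradict (3) when its constant is small enough. So the counter stays below $S-1$. By Lemmas 1 and 2, all base points and the output then have $\|\nabla f\|>\gamma\epsilon_0=2\epsilon$. Averaging over the instance gives a fixed regular instance on which this has probability at least $1/2$. ∎

### C. Proof of Theorem 2

Let $f_i^\mu(x)$ be the average of $f_i$ over the ball of radius $\mu$ about $x$, and define $f^\mu$ likewise. These functions are $L$-smooth and satisfy Assumption 4. Also $\|\nabla f_i^\mu-\nabla f_i\|\le L\mu$ and $f^\mu(x^0)-\inf f^\mu\le2\Delta$. Put

$$\varsigma^2=3\sigma_g^2/b_1+5dL^2\mu^2\le3B\epsilon^2.$$

**Lemma 5.** *Given the past, an active device has $\mathbb Er_i=\nabla f_i^\mu(x)-g_i$ and*

$$\operatorname{Var}(r_i)\le\omega\big(4\|\nabla f_i^\mu(x)-g_i\|^2+\varsigma^2\big).$$

Let $e=\frac1N\sum_i\mathbb E\|\nabla f_i^\mu(x)-g_i\|^2$ at the start of a round. The estimate $\hat g$ is conditionally unbiased for $\nabla f^\mu(x)$. Device sampling adds at most $e/M$ to its mean squared error. It adds nothing when $M=N$, and $\omega\ge1$ when $M<N$. Thus

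$$\mathbb E\|\hat g-\nabla f^\mu(x)\|^2\le\frac\omega M(5e+\varsigma^2).\tag{10}$$

Number the last $Q$ epochs from $0$. For epoch $j$, let $X_j=\mathbb E\|\nabla f^\mu(x)\|^2$, and let $Y_j$ be the mean squared error of the averaged estimate. Let $\bar X,\bar Y$ be their averages over these epochs. Smoothness gives

$$\bar X\le\frac{4\Delta}{\eta Q}+L\eta\bar Y.\tag{11}$$

Put $\Omega=N\omega/(MP)\le N/(C_*B)$. We show that

$$\bar Y\le C\epsilon^2/C_*+\tfrac14(\bar X+\bar Y),\tag{12}$$

where $C$ does not depend on $C_*$.

*Case $\alpha=0$.* Here $e\le X_j+\sigma_h^2$ and $\sigma_h^2\le B\epsilon^2$. The errors of successive rounds are martingale differences. So (10) gives $Y_j\le\frac\Omega N(5X_j+8B\epsilon^2)$, which implies (12).

*Case $\alpha=1/(1+4\omega)$.* Here $B\ge N^{2/3}$, so $\Omega\le N^{1/3}$. We have $(1-\alpha)^2+4\omega\alpha^2=1-\alpha$ and $\alpha\omega\le1/4$. By Lemma 5, one round at a fixed model replaces $e$ by at most $(1-\alpha')e+\alpha'\varsigma^2/4$, where $\alpha'=\alpha M/N$.

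An epoch therefore replaces $e$ by at most $(1-\beta)e+\beta\varsigma^2/4$, where $\beta=1-(1-\alpha')^P$. If $\omega\ge1$, then $\beta\ge P\alpha'/(1+P\alpha')\ge1/(1+5\Omega)$. If $\omega<1$, then $M=N$ and $\beta\ge1/5$. In both cases $\beta\ge1/(6N^{1/3})$.

Let $e_j$ be the value of $e$ at the start of epoch $j$. Initially $e\le4L\Delta+\sigma_h^2$. The first $Q$ epochs and the hypothesis on $K$ give $e_0\le5L\Delta+\varsigma^2/4$. From (10) and Young's inequality,

$$Y_j\le\frac\Omega N(5e_j+3\varsigma^2),\qquad e_{j+1}\le\Big(1-\frac\beta2\Big)e_j+\frac{\beta\varsigma^2}2+\frac{3L^2\eta^2}\beta(X_j+Y_j).$$

Summing the second inequality and substituting into the first yields

$$\bar Y\le\frac\Omega N\Big(\frac{10e_0}{\beta Q}+8\varsigma^2\Big)+\frac{30\,\Omega L^2\eta^2}{N\beta^2}(\bar X+\bar Y).$$

The last coefficient is at most $1080/4900<1/4$. Since $\beta Q\ge1$ and $\Omega/(N\beta)\le6$, the first term is at most $C(L\Delta/Q+\Omega\varsigma^2/N)\le C\epsilon^2/C_*$. This proves (12).

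By (11) and (12), $\bar X\le\epsilon^2/4$ for large $C_*$. Hence $\mathbb E\|\nabla f(\hat x)\|^2\le2\bar X+2L^2\mu^2\le\epsilon^2$. The algorithm uses $2PQ$ rounds. ∎

### D. Proof of Lemmas

**1) Proof of Lemma 1.** The mask terms have disjoint supports, gradients at most $Ca$, and Hessians at most $C$. It remains to study $\hat f$.

*Values.* We have $G_s\ge0$. Within a dyadic interval $I$ of length $2^\ell$, we have $|G_s-G_{s'}|\le o_\ell$. Induction on (5) gives

$$\min_{s\in I}G_s-U_\ell\le\Psi_I\le\max_{s\in I}G_s .$$

Moreover, $U_\ell2^{-\ell}=\sum_{m\le\ell}(o_m+W_m+2)2^{-m}\le C$. Since $G_s(0)\le20a+2$, the initial gap is at most $CS$. The same inequalities show that

$$Z_I:=\Psi_{I_0}-\Psi_{I_1}+V_\ell\in[0,C2^\ell].$$

*Smoothness.* With $y=y_{\ell(s)}$,

$$\tfrac12\le\|\nabla z_s\|\le\tfrac32,\qquad\|\nabla^2z_s\|\le\frac1{2\rho(y)},\qquad z_s\le\frac{\rho(y)}2 .$$

Also $\theta_\ell'(z)\le C\max\{z,0\}/W_\ell^2$. Thus $\theta=\theta_\ell(z_s)$ satisfies $\|\nabla\theta\|\le C/W_\ell$ and $\|\nabla^2\theta\|\le C/W_\ell^2$.

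Each $G_s$ has gradient and Hessian bounded by $C$. Induction gives $\|\nabla\Psi_I\|\le C(4/3)^\ell$. Differentiating (5) twice,

$$\nabla^2\Psi_I=(1-\theta)\nabla^2\Psi_{I_0}+\theta\nabla^2\Psi_{I_1}-\big[\nabla\theta\nabla Z_I^\top+\nabla Z_I\nabla\theta^\top+Z_I\nabla^2\theta\big]-\nabla^2R_\ell(z_s).$$

The bracket has norm at most $C(8/9)^\ell$, which is summable. The last term has norm at most $C$ and acts only on $y_\ell$. When the recursion is unrolled, each level contributes a convex combination of such terms. The last terms therefore form a block-diagonal matrix of norm at most $C$, as does the Hessian of $\lambda\sum_\ell\rho(y_\ell)$. Hence $\hat f$ is $C$-smooth.

*Stationary points.* Suppose $\|\nabla\hat f(x)\|\le\epsilon_0$. We descend from the root. Assume we have reached node $s$, of level $\ell$, and that $\theta$ is locally constant and equal to $0$ or $1$ at all its ancestors.

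Apart from $\lambda\rho(y_\ell)$, the function $\hat f$ then depends locally on $y_\ell$ only through $z_s$. Since $Z_I\ge0$ and (4) is nonincreasing in its argument $z$,

$$\nabla_{y_\ell}\hat f=-w\nabla z_s+\lambda y_\ell/\rho(y_\ell),\qquad w\ge R_\ell'(z_s)\ge0.\tag{13}$$

If $w\ge4\lambda$, this vector has norm at least $\lambda>\epsilon_0$. So $w<4\lambda$. Since $R_\ell'=1$ on $[1,W_\ell+1]$, the value $z_s$ lies outside that interval. Thus $\theta$ is locally $0$ or $1$ here too, and we pass to the corresponding child. We end at a leaf $s^*$ of weight one.

Now $\nabla_p\hat f=\nabla\rho(p-\zeta)-w'\nabla q_{s^*}$, where $\zeta=\zeta_{j(s^*)}$ and $w'\in[\delta,2\delta]$. The second term has norm at most $1/2$. This forces $\|p-\zeta\|<1$, where $\psi$ is the identity. Taking the inner product with $u_{s^*}$ gives

$$q_{s^*}/\rho(p-\zeta)\ge\delta/4-2\epsilon_0\ge\delta/8.$$

So the factor $\Theta$ in (4) equals $1$.

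Suppose $s^*<S-1$, and put $s=s^*+1$. The descent went left at node $s$, so $z_s<1$. In (13) we now have $w\ge\kappa\operatorname{sech}^2z_s$, which exceeds $4\lambda$ on $[-1,1]$. Hence $z_s<-1$. This implies $\|y_\ell\|>1/3$ and

$$\langle\nabla z_s,y_\ell\rangle=z_s+\frac1{2\rho(y_\ell)}<0.$$

By (13), $\|\nabla_{y_\ell}\hat f\|\ge\lambda\|y_\ell\|/\rho(y_\ell)>\lambda/\sqrt{10}>\epsilon_0$, a contradiction. So $s^*=S-1$, and therefore $z_{S-1}>0$. ∎

**2) Proof of Lemma 2.** A uniform unit vector in $\mathbb R^m$ has inner product at least $1/2$ with a fixed unit vector with probability at most $e^{-m/8}$. Together with Gaussian norm concentration, this shows that the instance is irregular with probability at most $e^{C\Lambda-cd}$.

Suppose the counter equals $s$ before a step. The history and that step's evaluation points are independent of the keys and vectors $u$ with index above $s$, and of the centers of later blocks.

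For a fixed evaluation point, the event $z_{s'}>0$ with $s'>s$ requires correlation above $1/2$ with $k_{s'}$. The event $\|p-\zeta_j\|<6a$ with $j>j(s)$ requires correlation above $1/2$ with $\zeta_j$. Each has probability at most $e^{-d_0/8}$. Since $\|\psi\|\le2$, the event $q_{s+1}>\delta/16$ has probability at most $e^{-cd}$. The same bounds apply to the output.

A union bound excludes all these events except with probability $e^{C\Lambda-cd_0}$. Outside them, (6) holds at every evaluation point for the updated counter, so the two runs agree. The claim about $z_{S-1}$ follows from the first excluded event. ∎

**3) Proof of Lemma 3.** Fix $s$ and a step. Consider the idealized run with the counter forbidden to increase beyond $s$. Condition on all randomness except $u=\sqrt{d_1}u_s$, the masks of block $j(s)$, and the means $\bar\xi$.

The answers are then linear observations of Gaussian variables, with coefficients determined by earlier answers. Their likelihood is that of the nonadaptive experiment with the realized coefficients. Before the chosen step is answered, the posterior of $u$ is therefore $\mathcal N(m,\Pi)$ with $\Pi=(I+A^\top\Sigma^{-1}A)^{-1}\preceq I$.

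The prior gives $\mathbb Ee^{\|u\|^2/4}=2^{d_1/2}$. The posterior expectation of the same quantity is

$$\det(I-\Pi/2)^{-1/2}\exp\big(\tfrac14m^\top(I-\Pi/2)^{-1}m\big)\ge2^{d_1/2}\exp\big(\tfrac14\|m\|^2-\tfrac12\operatorname{tr}(I-\Pi)\big),$$

where we used $\det(2I-\Pi)\le e^{\operatorname{tr}(I-\Pi)}$. Consequently,

$$\mathbb E\exp\big(\tfrac14\|m\|^2-\tfrac12\operatorname{tr}(I-\Pi)\big)\le1 .$$

Put $b=\delta/64$. By Markov's inequality, the probability that $\operatorname{tr}(I-\Pi)\le b^2d_1/4$ and $\|m\|>b\sqrt{d_1}$ is at most $e^{-b^2d_1/8}$.

If $\|m\|\le b\sqrt{d_1}$, an evaluation point of the chosen step can have $q_s>\delta/16$ only if $\langle u-m,\psi\rangle>2b\sqrt{d_1}$. This has posterior probability at most $e^{-b^2d_1/2}$, since $\|\psi\|\le2$.

The modified run agrees with the idealized run until stage $s$ is completed. A union bound over stages, steps and points proves the lemma with $c_1=b^2/8$. ∎

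**4) Proof of Lemma 4.** Put $c_2=c_1/4$ and $c_3=c_2/12$. Write $v^p$ for the $p$-part of a direction. With probability at least $0.9$, the following three properties hold.

**(E1)** For every pair, or the unpaired device, and every starting step, take the next $\lfloor c_2d\rfloor$ directions of each member, or all that remain. The matrix of their $p$-parts has least singular value at least $1/3$.

To see this, generate the directions by normalizing standard Gaussian vectors. Each has norm at most $1.1\sqrt d$ except with probability $e^{-cd}$. A $d_1\times k$ standard Gaussian matrix has least singular value at least $\sqrt{d_1}-\sqrt k-t$ except with probability $e^{-t^2/2}$ [16]. Apply this with $k\le d/100$ and $t=\sqrt d/10$.

**(E2)** For every call with base position $p$, every direction $v$ of that call, and every center,
$$|\langle p-\zeta_j,v^p\rangle|\le C\|p-\zeta_j\|\sqrt{\Lambda/d}.$$

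This follows from concentration on the sphere, because $v$ is drawn after $p$ is chosen.

**(E3)** Any run of consecutive steps with at most $c_3Nd$ directions contains at most $c_2d$ directions of each device.

This is immediate if $M=N$. Otherwise, the steps meet at most $c_3Nd/(MHb_2)+2$ rounds. The number of these rounds in which a given device is active is binomial, with mean at most $k/6$ for $k=c_2d/(Hb_2)$. It exceeds $k$ with probability at most $2^{-k}$. The hypothesis makes $k/\Lambda$ large enough for a union bound.

*Proof of (8).* The function $\hat f^{[s]}$ depends on $u_s$ only through $-\delta\pi_s(y)q_s$, where $\pi_s\in[0,1]$ is the weight of leaf $s$. This weight has Lipschitz constant at most $\sum_\ell C/W_\ell\le C$. Hence $A$ has at most $\nu_s$ nonzero rows, each of norm at most $C/\sqrt d$. In particular,

$$\|A\|_F^2\le C\nu_s/d,\qquad\mathcal I_s\le\operatorname{rank}A\le\nu_s .$$

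By (E1), the sampling noise alone gives $\Sigma\succeq\frac{\sigma^2}{9d}I$. So $\mathcal I_s\le\operatorname{tr}(A^\top\Sigma^{-1}A)\le C\nu_s/\sigma^2$ as well. The two bounds give (8).

*Proof of (9).* Write $\zeta=\zeta_{j(s)}$. For quotient $t$ with base position $p$, put $p'=p+\mu v_t^p$ and

$$\chi_t=\chi\Big(\frac{\|p'-\zeta\|}{3a}\Big),\qquad\chi_t^0=\chi\Big(\frac{\|p-\zeta\|}{3a}\Big).$$

Then

$$\phi_t=\chi_tv_t^p+e_t,\qquad e_t=\frac{\chi_t-\chi_t^0}{\mu}(p-\zeta).$$

The algorithm can steer $e_t$ through its choice of $p$. We show that this exposes only a few dimensions of each mask.

Let $\tau=\min\{1,\sigma/a\}$, so that $\ln(1/\tau)\le C\Lambda$. On $[3/2,2)$ we have $|\chi'|=\chi\ln^2(1/\chi)$, and on $[0,3/2]$ we have $\chi\ge e^{-2}$. Hence $\ln(\chi+\tau)$ is $C\Lambda^2$-Lipschitz.

If $e_t\ne0$, then $\|p-\zeta\|\le7a$ and $\|p-\zeta\|+\|p'-\zeta\|\ge3a$. By (E2) and $\mu\le d^{-1/2}$,

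$$\big|\|p'-\zeta\|-\|p-\zeta\|\big|\le\frac{2\mu|\langle p-\zeta,v_t^p\rangle|+\mu^2}{3a}\le C\mu\sqrt{\Lambda/d}.$$

So $\ln(\chi_t+\tau)$ and $\ln(\chi_t^0+\tau)$ differ by at most $C\mu\Lambda^{5/2}/(a\sqrt d)\le1$. It follows that

$$\|e_t\|\le C\Lambda^{5/2}d^{-1/2}(\chi_t+\tau).\tag{14}$$

Fix a pair. By (E3), it has at most $2c_2d$ quotients in the block. By (14), the matrix with columns $\pm e_t/(\chi_t+\tau)$ has squared Frobenius norm at most $C\Lambda^5$. At most $C\Lambda^5$ of its singular values therefore exceed $1/6$. Thus, on a subspace of coefficient vectors $w$ of codimension at most $C\Lambda^5$,

$$\Big\|\sum_t\pm w_te_t\Big\|\le\tfrac16\big(\|\chi w\|+\tau\|w\|\big),$$

where $(\chi w)_t=\chi_tw_t$. Together with (E1), this gives

$$\Big\|\sum_t\pm w_t\phi_t\Big\|+\frac\tau3\|w\|\ge\frac16\|\chi w\|.$$

For such $w$, supported on this pair,

$$w^\top\Sigma w\ge\frac{a^2}{d}\Big\|\sum_t\pm w_t\phi_t\Big\|^2+\frac{\sigma^2}{9d}\|w\|^2\ge\frac{a^2}{72d}\|\chi w\|^2.\tag{15}$$

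The matrix $\Sigma$ is block-diagonal across pairs. Set the coefficients of the unpaired device to zero. Then (15) holds on a subspace $\mathcal W$ of codimension at most $CN\Lambda^5+c_2d$. This is at most $c_1d/2$ by the hypothesis on $d$.

Extend a $\Sigma$-orthonormal basis of $\mathcal W$ to the whole space. This splits $\Sigma^{-1}=\Gamma_1+\Gamma_2$ into positive semidefinite matrices with $\operatorname{rank}\Gamma_2\le c_1d/2$ and

$$y^\top\Gamma_1y=\sup_{w\in\mathcal W}\big(2w^\top y-w^\top\Sigma w\big).$$

If $A_t\ne0$, then $p$ or $p'$ is within distance $2$ of $\zeta$. In that case $\|p'-\zeta\|\le3\le3a$, so $\chi_t=1$. Every column $y$ of $A$ is thus supported where $\chi_t=1$, and (15) gives $y^\top\Gamma_1y\le72d\|y\|^2/a^2$. Summing over columns,

$$\operatorname{tr}(A^\top\Gamma_1A)\le C\nu_s/a^2.$$

Finally, each eigenvalue of $A^\top\Sigma^{-1}A$ contributes to $\mathcal I_s$ at most the smaller of itself and $1$. By Weyl's inequalities,

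$$\mathcal I_s\le\operatorname{rank}\Gamma_2+\operatorname{tr}(A^\top\Gamma_1A),$$

which proves (9). ∎

**5) Proof of Lemma 5.** Consider one call, and let $\bar F=\frac1{b_1}\sum_mF_i(\cdot,\xi_m)$. The divergence theorem gives $\mathbb E_v[d\bar D_nv_n]=\nabla\bar F^\mu(x)$. Also $\mathbb E[d\,v_nv_n^\top]=I$. This proves the formula for the mean.

By Jensen's inequality, $\operatorname{Var}(\nabla\bar F^\mu(x))\le\sigma_g^2/b_1$. Given the samples, the $b_2$ summands are independent, and $|\bar D_n-\langle\nabla\bar F(x),v_n\rangle|\le L\mu/2$. The variance for one call is therefore at most

$$\frac{\sigma_g^2}{b_1}+\frac1{b_2}\Big(2d\,\mathbb E\|\nabla\bar F(x)-g_i\|^2+\frac{d^2L^2\mu^2}2\Big).$$

Moreover,

$$\mathbb E\|\nabla\bar F(x)-g_i\|^2\le2\|\nabla f_i^\mu(x)-g_i\|^2+2L^2\mu^2+\sigma_g^2/b_1.$$

Using $b_2\le d$ and averaging $H$ independent calls completes the proof. ∎
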